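# Fast, Accurate, or Small: The Computational Price of Integer Points in Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score is a linear model whose coefficients, or *points*, are small integers. Fast methods build one by fitting a real-valued model, multiplying it by a constant, and rounding. With $p$ binary features, this is guaranteed to be accurate once the points may be as large as about $\sqrt p$. We prove that no efficient method does essentially better. Suppose a dataset is classified perfectly by a score whose points are all $\pm1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can always find a score with AUC $0.51$ and points at most $p^{1/2-\delta}$, for any fixed $\delta>0$. More precisely, with points up to $C\le\sqrt p$, the best advantage over guessing that can be attained efficiently is $C/\sqrt p$, up to a factor $p^{\delta}$. We also settle the case in which the perfect score uses only $k$ of many features. There, points of order $k$ suffice, and finding an accurate score with points $o(k)$ is W[1]-hard under randomized reductions, however many features it uses. In both cases, scaling and rounding attains the optimal trade-off.

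## 1 Introduction

*Risk scores* let a person predict an outcome by adding a few integers and looking up the total in a table. The integers must be small for this to be useful, and a typical range is $[-5,5]$. Integer programming can find the best such score but is slow [2]. FasterRisk, by Liu, Zhong, Li, Seltzer and Rudin [1], instead finds good real-valued models, searches along the ray through each one, and rounds. It is fast and works well on benchmark data.

Its guarantee is weaker than its observed performance. With $p$ selected binary features and multiplier $m$, Theorem 3.1 of [1] bounds the increase in average logistic loss by $\sqrt{p+1}/(2m)$. This is informative only when $m$, and with it the range of the points, is of order $\sqrt p$. The bound does not improve if an excellent score with tiny points exists.

One might hope that a better algorithm could exploit such a score. *If an accurate score with small points exists, can we quickly find one that is almost as accurate and almost as small?*

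We show that we cannot, and we determine how much larger the points must be. The obstacle is integrality alone. Our hard datasets have no label noise, so linear programming finds a perfect real-valued model. The output may use every feature, so sparsity plays no role.

| A perfect score exists with | Points that suffice for AUC $0.99$ | Points with which AUC $0.51$ is hard |
|---|---|---|
| all $p$ points equal to $\pm1$ | $O(\sqrt p)$ | $p^{1/2-\delta}$ (NP-hard) |
| $k$ points equal to $1$, the rest $0$ | $O(k)$ | $o(k)$ (W[1]-hard) |

*Table 1: The range of points needed by efficient algorithms. Both reductions are randomized.*

The proof of the first lower bound has three steps. (1) We encode a formula by linear equations modulo several primes, so that no small multiplier makes all of them trivial. (2) We make the equations robust, so that in the unsatisfiable case an integer vector must violate a nearly linear number of them. (3) We build binary data in which each violated equation adds noise to the score. The noise is then about $\sqrt p$, while the signal is about the size of one point.

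**Contributions:** The main contribution is the hardness of finding small integer points, with the optimal exponent and for every range $C$ at once (Theorem 3.2). The second is the corresponding result for sparse scores, tight up to an arbitrarily slowly growing factor (Theorem 3.3). The matching upper bounds (Theorem 3.1) use standard tools.

## 2 Related Work

*Optimization and rounding:* SLIM [3], RiskSLIM [2] and optimal checklists [6] use integer programming. Rounding methods appear in [1, 4]. Discretization bounds [3, 5] show that sufficiently large points reproduce a real-valued classifier. These works do not say how small an efficient algorithm can make the points.

*Existence of small weights:* Some threshold functions require huge integer weights [7], although much smaller weights approximate them under the uniform distribution [8]. In our setting small weights exist by assumption.

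*Hardness of learning:* Pitt and Valiant [9] showed that finding a consistent threshold function with $0/1$ weights is NP-hard. Charikar, Newman and Nikolov [10] proved tight hardness for discrepancy, where the output must have entries $\pm1$. These are the closest precedents, and neither lets the output use larger integers. Hardness of agnostic learning [11] requires label noise. Hardness of sparse regression [12, 13] restricts the number of features. We know of no earlier tight bound on the size of the points.

*Codes and lattices:* Our reductions belong to the line of work on short solutions of linear systems begun in [14]. Recovering an assignment from power sums through Hankel matrices is an idea from the polynomial-factor hardness proof for the closest vector problem [15]; see [16] for recent work on the shortest vector problem. We combine it with the Parvaresh–Vardy encoding [17, 18]. We claim no novelty for the size of the resulting sparsity gap (Lemma C.1). We prove it because we need it for several primes and in a particular product form. Lemma C.2 is a variant of the tensor code tests in [19, 20]. Parameterized gaps for sparse solutions appear in [21, 22], and our use of lossless hashing with weights follows [23].

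## 3 Methodology

A dataset consists of $n$ pairs $(x_i,y_i)\in\{0,1\}^p\times\{\pm1\}$, with both labels present. It is *balanced* if the labels are equally frequent. As in [1], a score has points $z\in\mathbb Z^p$, an intercept $z_0\in\mathbb Z$, a multiplier $m>0$, and loss
$$L(z,z_0,m)=\frac1n\sum_{i=1}^n\ln\Big(1+\exp\Big(-y_i\frac{z^Tx_i+z_0}{m}\Big)\Big).$$
Let $\mathrm{OPT}(k,B)$ be the infimum of $L$ subject to $\|z\|_0\le k$ and $\|z\|_\infty\le B$. A score is *perfect* if $y_i(z^Tx_i+z_0)\ge1$ for all $i$. Its loss then tends to $0$ as $m\to0$.

Let $F_+$ and $F_-$ be the distribution functions of $z^Tx$ in the two classes. We measure a score by its *separation*, the Kolmogorov–Smirnov statistic
$$\operatorname{sep}(z)=\max_t|F_+(t)-F_-(t)|.$$
On balanced data, the best cutoff rule has accuracy $(1+\operatorname{sep}(z))/2$. Moreover, for every intercept and multiplier (Appendix A),
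$$\mathrm{AUC}(z)\le\tfrac12+\operatorname{sep}(z),\qquad L(z,z_0,m)\ge(1-\operatorname{sep}(z))\ln2. \tag{1}$$
A score with small separation is therefore barely better than predicting a risk of 50% for everyone.

### 3.1 Scaling and Rounding

> **Algorithm 1: ScaleAndRound**
> 1. Find a real-valued model $(w,w_0)$ by convex optimization.
> 2. Multiply it by $m$.
> 3. Round each coordinate independently, rounding up with probability equal to its fractional part [24].

**Theorem 3.1.** *With a suitable convex program and multiplier, Algorithm 1 runs in polynomial time and has the following guarantees.*

*(a) Let $0<\epsilon<1$, $\beta=\ln(8/\epsilon)$ and $m=\min\{\sqrt{p/\epsilon},\ \beta Bk/\epsilon\}$. On every dataset, $\|z\|_\infty\le\lceil\beta Bm\rceil$ and $\mathbb E L\le\mathrm{OPT}(k,B)+\epsilon$.*

*(b) Suppose a perfect score has points in $\{0,\pm1\}$, at most $k$ of them nonzero. For any integer $C\ge1$, one can obtain $\|z\|_\infty\le C$ and*
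$$\mathbb E\operatorname{sep}(z)\ge\frac18\min\Big\{1,\ \max\Big\{\frac C{\sqrt p},\sqrt{\frac Ck}\Big\}\Big\}.$$

For fixed $B$ and $\epsilon$, points of size $O(\min\{\sqrt p,k\})$ thus suffice.

### 3.2 No Efficient Method Uses Smaller Points

The next two theorems show that neither term in part (b) can be improved.

**Theorem 3.2.** *Fix $\delta>0$. There is a randomized polynomial-time map from 3SAT formulas to balanced datasets with the following properties.*

- *If the formula is satisfiable, there is a perfect score with $z\in\{\pm1\}^p$.*
- *Otherwise, with probability at least $2/3$, every $z\in\mathbb Z^p$ satisfies*
$$\operatorname{sep}(z)\le\|z\|_\infty\,p^{-1/2+\delta}.$$

Separation is easy to compute. An efficient algorithm that beat this bound whenever a perfect $\pm1$ score exists would therefore put 3SAT in BPP.

The second theorem starts from Multicolored Clique. The input is a graph with $J$ parts of $N$ vertices each, and the question is whether some clique meets every part. This problem is W[1]-hard with parameter $J$.

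**Theorem 3.3.** *Let $\omega$ be any computable, nondecreasing, unbounded function. There is a randomized map, running in time $f(J)\operatorname{poly}(N)$ for a computable $f$, from Multicolored Clique instances to a balanced dataset and an integer $k\le f(J)$, with the following properties.*

- *If the clique exists, there is a perfect score with $k$ points equal to $1$ and the rest $0$.*
- *Otherwise, with probability at least $2/3$, every $z\in\mathbb Z^p$ satisfies*
$$\operatorname{sep}(z)\le\omega(k)\sqrt{\|z\|_\infty/k}.$$

Unless Clique has a randomized fixed-parameter algorithm, this bound cannot be beaten even in time $g(k)\operatorname{poly}(n,p)$, for any computable $g$.

### 3.3 Rigid Test Systems

Both reductions pass through the following object.

**Definition.** A *test system* is a matrix $A$ with entries in $\{0,\pm1\}$, together with a set $\Lambda$ of $P$ *marked* columns. Its rows are divided into $q\le P$ possibly empty classes, and rows in the same class have disjoint supports.

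A *witness* is a vector $v$ with entries in $\{0,\pm1\}$ such that $v=1$ on $\Lambda$ and $\|Av\|_1\le q-2$.

For a positive function $\kappa$, the system is *$\kappa$-rigid* if, for every integer vector $v$ with $\|v\|_\infty\le P$ and every integer $1\le a\le P$,
$$\sum_r\min\{|(Av)_r|,a\}\ \ge\ \kappa(a)\cdot\#\{j\in\Lambda:|v_j|\ge a\}. \tag{2}$$

The marked columns will carry the label. Rigidity says that placing points on them forces many rows to be violated.

**Proposition 3.4** (Appendix B). *From a test system one can sample in polynomial time a balanced dataset with $q+1$ features per column, with the following properties. If $v$ is a witness, giving $v_j$ points to each feature of column $j$ yields a perfect score. If the system is $\kappa$-rigid, then with probability at least $0.9$, every integer $z$ with $1\le\|z\|_\infty\le P$ satisfies*
$$\operatorname{sep}(z)\le\frac1{\sqrt P}\Big(1+O(q^2)\max_{1\le a\le\|z\|_\infty}\frac a{\sqrt{\kappa(a)}}\Big).$$

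**Proposition 3.5** (Appendix C). *Fix $0<\gamma<1$. A 3SAT formula can be mapped in polynomial time to a test system with $q\le P^\gamma$ and at most $P^{1+\gamma}$ columns. If the formula is satisfiable, there is a witness with entries $\pm1$. Otherwise the system is rigid with $\kappa(a)=P^{-\gamma}$.*

**Proposition 3.6** (Appendix D). *There are computable functions $q(J)$ and $k_0(J)\le q-2$ with the following property. Given a Multicolored Clique instance and any $P\ge q$, one can sample a test system with these values of $q$ and $P$ in time $f(J,P)\operatorname{poly}(N)$. If the clique exists, there is a $0/1$ witness with $k_0P$ ones. Otherwise, with probability at least $0.9$, the system is rigid with $\kappa(a)=a/11$.*

*Proof of Theorem 3.2.* Combine Propositions 3.4 and 3.5, and put $C=\|z\|_\infty$. We have $P\le p\le2P^{1+2\gamma}$. For $1\le C\le P$, the separation is
$$O(CP^{-1/2+5\gamma/2})=O(Cp^{-1/2+7\gamma/2}).$$
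Take $\gamma=\min\{\delta,1\}/4$, and pad the formula so that $p$ is large. For $C=0$ or $C>P$ the claimed bound is trivial. ∎

*Proof of Theorem 3.3.* Combine Propositions 3.4 and 3.6. Here $k=(q+1)k_0P$ lies between $P$ and $q^2P$. For $1\le C\le P$, the separation is $O(q^2\sqrt{C/P})$, which is at most $cq^3\sqrt{C/k}$ for an absolute constant $c\ge1$. The last bound is trivial for other $C$. Choose the least $P\ge q$ with $\omega(P)\ge cq^3$. ∎

**Note.** *The multiplier is what makes these lower bounds delicate.* If a reduction admits a half-integral solution, doubling it gives a perfect score with points at most $2$. We must exclude every denominator up to nearly $\sqrt p$, along with every approximate solution at those scales.

## 4 Consequences

**A fixed range of points.** Take the range $[-5,5]$ and drop the sparsity constraint. By Theorem 3.2 and (1), it is NP-hard under randomized reductions to distinguish
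$$\mathrm{OPT}(p,5)=0\qquad\text{from}\qquad\mathrm{OPT}(p,5)\ge(1-5p^{-1/2+\delta})\ln2.$$
The constant prediction has loss $\ln2$, so this is essentially the largest possible gap.

**Better searches.** The rounding guarantee of [1] needs a multiplier of order $\sqrt p$. No polynomial-time procedure can lower this exponent, whether it uses more multipliers, a larger pool of real-valued models, or local search after rounding.

**The smallest perfect score.** Let $C^*$ be the least value of $\|z\|_\infty$ among perfect scores. Minimize $\|w\|_\infty$ subject to all margins being at least $1$, and run Algorithm 1 with $m=\sqrt{(p+1)\ln(2n)}$. By Hoeffding's inequality, all margins remain positive with probability at least $3/4$. This approximates $C^*$ within a factor $O(\sqrt{p\log n})$. A perfect score has separation $1$, so Theorem 3.2 rules out a factor $p^{1/2-\delta}$. The hard datasets have $n=O(p^2)$, so the exponent $1/2$ is exact.

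## 5 Conclusion

An accurate score with small points can exist and still be out of reach of every efficient algorithm, even when an accurate real-valued model is easy to find. Speed costs a factor of about $\sqrt p$ in the size of the points when the features are given. It costs a factor of about $k$ when $k$ features must be found among many. Scaling and rounding pays essentially this price and no more. Stronger guarantees must therefore use assumptions about the data.

---

# Appendix

## A Upper Bounds for Scaling and Rounding

*Proof of (1).* The AUC is the expectation, over positive samples, of a nondecreasing $[0,1]$-valued function of the score. Over negative samples the same function has expectation $1/2$. The two expectations differ by at most $\operatorname{sep}(z)$.

For the loss, let $G_\pm$ be the distribution functions of the predicted risk in the two classes. Then $|G_+-G_-|\le\operatorname{sep}(z)$, and
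$$2L=\int_0^1\Big(\frac{G_+(t)}t+\frac{1-G_-(t)}{1-t}\Big)dt\ \ge\int_0^1\frac{1-\operatorname{sep}(z)}{\max\{t,1-t\}}\,dt=2(1-\operatorname{sep}(z))\ln2.\qquad∎$$

*Proof of Theorem 3.1.* The rounding is unbiased, and $\operatorname{Var}z_j\le\min\{1/4,\ m|w_j|\}$.

(a) Consider the polytope
$$\|w\|_\infty\le\beta B,\qquad\|w\|_1\le\beta Bk,\qquad|w_0|\le\beta(Bk+1).$$
Take any score feasible for $\mathrm{OPT}(k,B)$. If its multiplier is below $1/\beta$, raise it to $1/\beta$. Margins are integers, so each sample's loss either does not increase or ends below $e^{-\beta}$. The same holds when we then clip the real intercept to the stated range. The minimum loss over the polytope is therefore at most $\mathrm{OPT}(k,B)+\epsilon/4$. Compute a minimizer to within $\epsilon/4$.

The logistic loss has second derivative at most $1/4$. In expectation, rounding therefore adds at most
$$\frac{\min\{p/4,\ m\beta Bk\}+1/4}{8m^2}\le\frac\epsilon4.$$

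(b) By linear programming, find a model with $\|w\|_\infty\le1$, $\|w\|_1\le k$ and all margins at least $1$. Put $m=\min\{C,\sqrt p,k\}$ and $V=\min\{p,mk\}$. Then $1\le m\le\sqrt V$, and the claimed bound equals $m/(8\sqrt V)$.

Let $\psi(t)=2\Phi(t/\sqrt V)-1$, where $\Phi$ is the standard normal distribution function. For a positive sample $x^+$ and a negative sample $x^-$, we have $z^T(x^+-x^-)\ge m+W$. Here $W=\sum_jW_j$ is a sum of independent centered rounding errors, with total variance at most $V$.

Replace the $W_j$ one at a time by centered Gaussians with the same variances. For each $W_j$ and for its replacement, the third absolute moment is at most the variance. Also $|\psi'''|\le0.8V^{-3/2}$. Taylor's theorem gives
$$\mathbb E\psi(m+W)\ge2\Phi\Big(\frac m{\sqrt{2V}}\Big)-1-\frac{0.8}{3\sqrt V}\ge\frac{0.52m-0.27}{\sqrt V}\ge\frac m{4\sqrt V}.$$
The function $\psi$ is odd and increasing, with range $(-1,1)$. For fixed $z$, the average of $\psi(z^Tx^+-z^Tx^-)$ over pairs would be zero if $x^+$ were drawn from the negative class. The actual average is thus at most $2\operatorname{sep}(z)$, which proves the bound. ∎

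## B From Test Systems to Datasets

We use Esseen's inequality [25]. If $X_1,X_2,\dots$ are finitely many independent random variables and $X_r'$ is an independent copy of $X_r$, then for every $a>0$,
$$\sup_t\Pr\Big[t\le\sum_rX_r\le t+a\Big]\le c_0\,a\Big(\sum_r\mathbb E\min\{(X_r-X_r')^2,a^2\}\Big)^{-1/2}, \tag{3}$$
where $c_0$ is an absolute constant.

*Proof of Proposition 3.4.* Each column $j$ has a block of $q+1$ *slots*, numbered $0,\dots,q$. A sample with label $y$ is generated as follows.

1. Draw an independent fair bit $g_r$ for each row $r$.
2. For each class $b\in\{1,\dots,q\}$, at most one row $r$ of that class meets column $j$. Fill slot $b$ with $g_r$ if $A_{rj}=1$, with $1-g_r$ if $A_{rj}=-1$, and with $0$ if there is no such row.
3. Fill slot $0$ of every block with $0$. If $y=1$, choose $q$ distinct marked columns uniformly at random and change their slot $0$ to $1$.
4. Apply an independent uniformly random cyclic rotation to each block. The resulting bits are the features.

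**A witness gives a perfect score.** With $v_j$ points on every feature of block $j$, the total is
$$\text{constant}+\sum_rg_r(Av)_r+q\cdot\mathbf 1[y=1].$$
The middle term lies in a fixed interval of length $\|Av\|_1\le q-2$. Some integer therefore lies strictly between the totals of the two classes.

**Rigidity bounds the population separation.** Fix $z$ with $\|z\|_\infty\le P$. Let $a_j$ be the largest absolute point in block $j$. Number the marked columns so that $a_1\ge\dots\ge a_P$.

Pass from $y=-1$ to $y=1$ by switching on the $q$ chosen slots one at a time, in random order. Consider one such step. The column $j$ switched at this step is uniform on $\Lambda$. Condition on all the chosen columns, put $a=a_j$, and let $Z$ be the total before the switch. If $a=0$, the step changes nothing. Otherwise it changes the distribution function at $t$ by at most $\Pr[|Z-t|\le a]$.

For each $b$, let $\zeta^b$ be the vector whose $i$th entry is the point on the feature that receives slot $b$ of block $i$. These vectors depend only on the rotations, and all have the same distribution. Each of the first $j$ marked entries of $\zeta^0$ has absolute value at least $a$ with probability at least $1/(q+1)$. By (2),
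$$\sum_{b=1}^q\ \sum_{r\in\text{class }b}\mathbb E\min\{|(A\zeta^b)_r|,a\}=\mathbb E\sum_r\min\{|(A\zeta^0)_r|,a\}\ge\frac{\kappa(a)j}{q+1}.$$
Choose a class $b$ that contributes at least a $1/q$ share, and condition on the bits of all other classes.

For a row $r$ of class $b$, let $X_r$ be the contribution to $Z$ of the blocks in its support. The supports are disjoint, so the $X_r$ are independent of one another and of the rest of $Z$. Moreover,
$$X_r=g_r(A\zeta^b)_r+D_r,$$
where $D_r$ depends only on the rotations. Whatever the value of $X_r'$, one of the two values of $g_r$ gives $|X_r-X_r'|\ge|(A\zeta^b)_r|/2$. Since $(A\zeta^b)_r$ and $a$ are integers,
$$\mathbb E\min\{(X_r-X_r')^2,a^2\}\ge\tfrac18\,\mathbb E\min\{|(A\zeta^b)_r|,a\}.$$
Inequality (3) now gives
$$\Pr[|Z-t|\le a]=O\Big(\frac{qa}{\sqrt{\kappa(a)j}}\Big).$$
The average of $j^{-1/2}$ over $j\le P$ is at most $2/\sqrt P$. Summing over the $q$ steps gives the second term of the claimed bound.

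**Sampling.** Halfspaces in $\mathbb R^p$ have VC dimension $p+1$. With $n'$ samples, the expected largest error in their empirical probabilities is $O(\sqrt{p/n'})$ [26]. Draw $O(pP)$ samples from each class. With probability at least $0.9$, every separation is then within $1/\sqrt P$ of its population value. ∎

## C A Rigid Test System from 3SAT

Fix a large constant $d$. Let the formula have $N$ variables and no repeated clauses, and put
$$h=N^d,\qquad P=h^d.$$
By padding, we may assume that $N$ is large in terms of $d$. Call a quantity *small* if it is at most $h^c$ for an absolute constant $c$ **that does not depend on $d$**. A small quantity is $P^{O(1/d)}$. Any power of $\log N$ whose exponent depends only on $d$ is small.

Let $\mathcal P$ be the set of the first $\lceil\log_2 4P\rceil$ primes. Each is polylogarithmic in $N$, and their product exceeds $2P$.

An *array* has $d$ axes. A *product map* $B_1\otimes\dots\otimes B_d$ applies the matrix $B_j$ along axis $j$.

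To prove Proposition 3.5 we need two lemmas. The first creates a gap in the number of nonzero entries. The second lets us tolerate violated equations.

### C.1 Equations Modulo a Prime

**Lemma C.1.** *Let $\ell\in\mathcal P$, and let $Q$ be the least power of $\ell$ above $4dNh$. One can construct in polynomial time a system over $\mathbb F_\ell$ whose unknowns are a scalar $\lambda$ and arrays $T_i$ of side $Q$. Each equation has the form*
$$\sum_i\sum_{B\in\mathcal B}c_{i,B}\,BT_i=\lambda U, \tag{4}$$
*where the $c_{i,B}$ are scalars, $\mathcal B$ is a list of product maps of $Q\times Q$ matrices, and $U$ is a known array. The numbers of arrays, product maps and equations are small. Furthermore:*

- *If the formula is satisfiable, there is a solution with $\lambda=1$ in which each array is zero or has a single nonzero entry, equal to $1$.*
- *Otherwise, every solution with $\lambda\ne0$ has at least $P/\mathrm{small}$ nonzero array entries.*

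*Proof.* **The system.** Let $\mathbb K=\mathbb F_Q(\theta)$ have degree $N$ over $\mathbb F_Q$. Write each clause as a polynomial $\pi$ in $\sigma_1,\dots,\sigma_N$, with a factor $\sigma_i-1$ for each positive literal and a factor $\sigma_i$ for each negative literal. A common zero of these polynomials over any field gives a satisfying assignment.

Let $g$ range over the $G$ monomials of degree at most $3$. For each $g$ and each $t\in\mathbb F_Q$, take an unknown array $T_{g,t}:\mathbb F_Q^d\to\mathbb F_\ell$. For $e\in\{0,\dots,2h-1\}^d$, let $M_{g,e}$ be the polynomial over $\mathbb F_Q$ of degree below $Q$ with
$$M_{g,e}(t)=\sum_{u\in\mathbb F_Q^d}T_{g,t}(u)\,u_1^{e_1}\cdots u_d^{e_d}\qquad(t\in\mathbb F_Q).$$
We use the convention $0^0=1$.

Put $\langle e\rangle=\sum_je_jh^{j-1}$. For an integer $0\le n<P$, let $\mu_g[n]=M_{g,e}(\theta)$, where $e$ is the vector of base-$h$ digits of $n$. Extend this notation linearly in $g$. Impose the following conditions whenever all indices in brackets are below $P$.

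- (E1) $\deg M_{g,e}\le2dNh$.
- (E2) $M_{g,e}(\theta)=\mu_g[\langle e\rangle]$.
- (E3) $\mu_g[\ell n]=\mu_g[n]^\ell$.
- (E4) $\mu_g[n+1]=\sum_{i=1}^N\theta^{i-1}\mu_{\sigma_ig}[n]$ when $\deg g\le2$.
- (E5) $\mu_\pi[n]=0$ for every clause polynomial $\pi$.
- (E6) $\mu_1[0]=\lambda$.

All are linear over $\mathbb F_\ell$. For (E3), this is because taking $\ell$th powers is $\mathbb F_\ell$-linear.

**The product form.** Conditions (E1), (E5) and (E6) involve one exponent vector $e$, which ranges over a product set. Conditions (E2)–(E4) involve two, $e$ and $e'$, where $e'$ is the digit vector of $\langle e\rangle$, $\ell\langle e\rangle$ or $\langle e\rangle+1$.

Split the latter conditions according to the carries that occur in computing $e'$. There are at most $(\ell+1)^d$ carry patterns. For a fixed pattern, $e$ ranges over a product set and $e'_j$ is a function of $e_j$ alone.

Each resulting family is an $\mathbb F_\ell$-linear relation among the values $M_{g,e}(t)$ and $M_{g,e'}(t)$, with coefficients independent of $e$. Expand each factor $u_j^{e_j}$ or $u_j^{e'_j}$ in a basis of $\mathbb F_Q$ over $\mathbb F_\ell$. Each coordinate of these values, viewed as an array indexed by $e$, becomes a combination of $(\log_\ell Q)^d$ product maps applied to $T_{g,t}$. Pad the matrices with zero rows to size $Q\times Q$. This gives (4), and all the counts are small.

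**Satisfiable formulas.** Let $s\in\{0,1\}^N$ be a satisfying assignment, and put $\alpha=\sum_is_i\theta^{i-1}$. Let $f_j$ be the polynomial over $\mathbb F_Q$ of degree below $N$ with $f_j(\theta)=\alpha^{h^{j-1}}$. Let $T_{g,t}$ equal $g(s)$ at $(f_1(t),\dots,f_d(t))$ and zero elsewhere. Then
$$M_{g,e}=g(s)\prod_jf_j^{e_j},\qquad M_{g,e}(\theta)=g(s)\alpha^{\langle e\rangle}.$$
All six conditions hold with $\lambda=1$.

**Sparse solutions give assignments.** Suppose a solution has $\lambda\neq0$ and $S$ nonzero array entries. By (E6), $S\ge1$. Put $r=2SG$, and suppose that $4\ell r\le P$. It suffices to find a common zero of the clause polynomials.

For each $g$, consider the polynomial matrix $(M_{g,e+e'})$, indexed by $e,e'\in\{0,\dots,h-1\}^d$. At each $t\in\mathbb F_Q$ it is a sum of at most $S$ matrices of rank one. Every minor of order $2S$ therefore vanishes to order at least $S$ at each of these $Q$ points. By (E1), its degree is at most $4SdNh<SQ$, so it is the zero polynomial.

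Evaluate at $\theta$ and use (E2). The Hankel matrix $(\mu_g[n+n'])_{n,n'<P/2}$ has rank below $2S$. Stacking these matrices over $g$ gives a matrix of rank below $r$, whose first $r$ columns are dependent. Hence there is a monic $F=\sum_iF_iY^i\in\mathbb K[Y]$ of degree below $r$ with
$$\sum_iF_i\,\mu_g[n+i]=0\qquad\text{for all $g$ and all }n<P/2.$$

Keep the values $\mu_g[n]$ with $n<P/2$, and redefine all later values by this recurrence. Then $\mu_g[n]=\varphi_g(Y^n)$ for a linear functional $\varphi_g$ on $\mathbb K[Y]/(F)$.

We claim that (E3)–(E5) now hold for every $n\ge0$. As a sequence in $n$, each side of each identity satisfies a monic linear recurrence of order $\deg F$. For $\mu_g[\ell n]$, use the characteristic polynomial of multiplication by $Y^\ell$. For $\mu_g[n]^\ell$, use the coefficients $F_i^\ell$. For the others, use $F$. The difference of the two sides thus satisfies a monic recurrence of order below $2r$. It vanishes for $n<2r$, because $2r\ell\le P/2$. So it vanishes identically.

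Take a finite extension of $\mathbb K$ of size $W\ge r$ in which $F$ splits. Iterating (E3) gives $\mu_g[Wn]=\mu_g[n]^W=\mu_g[n]$. For every root $\rho$ of $F$ we have $Y^W-\rho=(Y-\rho)^W$. So $Y^W$ acts as the scalar $\rho$ on the Chinese remainder component belonging to $\rho$. It follows that
$$\mu_g[n]=\varphi_g(Y^{Wn})=\sum_\rho c_\rho(g)\rho^n,$$
where $\rho$ ranges over the distinct roots and each $c_\rho$ is linear in $g$.

Geometric sequences with distinct ratios are linearly independent, and $\rho\mapsto\rho^\ell$ is injective. Comparing coefficients in (E3)–(E5) gives
$$c_\rho(g)\in\mathbb F_\ell,\qquad\rho\,c_\rho(g)=\sum_i\theta^{i-1}c_\rho(\sigma_ig)\quad(\deg g\le2),\qquad c_\rho(\pi)=0.$$
By (E6), some $\rho$ has $c_\rho(1)\ne0$. Put $c=c_\rho/c_\rho(1)$ and $s_i=c(\sigma_i)$. The middle identity with $g=1$ gives $\rho=\sum_is_i\theta^{i-1}$.

The powers $1,\theta,\dots,\theta^{N-1}$ are independent over $\mathbb F_\ell$. The same identity therefore gives $c(\sigma_ig)=s_ic(g)$ whenever $\deg g\le2$. Hence $c$ is evaluation at $s$, and $\pi(s)=0$ for every clause. ∎

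### C.2 Testing Arrays along Lines

Let $\mathcal C$ be a linear code of length $R$ and relative distance at least $\Delta$. The tensor code $\mathcal C^{\otimes i}$ consists of the arrays with $i$ axes in which every axis-parallel line lies in $\mathcal C$. Its relative distance is at least $\Delta^i$.

**Lemma C.2.** *Put $\tau=\Delta^d/(2R)$. Let $X$ have $i\le d$ axes, and let $\eta_j$ be the fraction of its lines in direction $j$ that are not in $\mathcal C$. Then, in relative Hamming distance,*
$$\min\{\operatorname{dist}(X,\mathcal C^{\otimes i}),\tau\}\le(2/\Delta)^i\sum_{j\le i}\eta_j.$$

*Proof.* The case $i=1$ is immediate. For $i>1$, cut $X$ into slices $X_s$ by fixing the last coordinate. Let $\phi$ be the average of $\min\{\operatorname{dist}(X_s,\mathcal C^{\otimes(i-1)}),\tau\}$. By induction, it suffices to bound the left side by $\eta_i+2\phi/\Delta$. We may assume that this quantity is below $\tau$.

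Call a slice *good* if its distance is below $\tau$, and let $Y_s$ be its nearest codeword. Fewer than $\Delta R/2$ slices are bad.

Consider the lines in the last direction. The fraction that lie outside $\mathcal C$, or meet a disagreement between $X_s$ and $Y_s$ in a good slice, is below $\tau+R\tau\le\Delta^{i-1}$. Take any parity check of the restriction of $\mathcal C$ to the good positions, and apply it to the slices $Y_s$. The result is a word of $\mathcal C^{\otimes(i-1)}$ of relative weight below $\Delta^{i-1}$, so it is zero. Restriction to the good positions is injective on $\mathcal C$. The slices $Y_s$ therefore extend linearly to some $Y\in\mathcal C^{\otimes i}$.

If a last-direction line of $X$ lies in $\mathcal C$ and differs from that of $Y$, it differs in at least $\Delta R/2$ good positions. The fraction of such lines is at most $2\phi/\Delta$. Hence $\operatorname{dist}(X,Y)\le\eta_i+2\phi/\Delta$. ∎

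### C.3 Proof of Proposition 3.5

**Encoding.** For each $\ell\in\mathcal P$, take a systematic linear code $\mathcal C$ over $\mathbb F_\ell$ with dimension $Q$, length $R=O(Q\log Q)$ and relative distance $\Delta=\Omega(1/\log Q)$. For example, use a systematic Reed–Solomon code of length $2Q$ over $\mathbb F_{\ell Q}$, restrict its messages to $\mathbb F_\ell^Q$, and write its symbols in a basis containing $1$. Let $E$ be the encoder, and let $D$ read off the message positions. Note that $P\le R^d\le\mathrm{small}\cdot P$.

For each array $T_i$ of Lemma C.1, introduce an unknown array $X_i$ of side $R$, intended to equal $E^{\otimes d}T_i$. For each $B=B_1\otimes\dots\otimes B_d\in\mathcal B$, introduce arrays $X_{i,B,1},\dots,X_{i,B,d}$, and put $X_{i,B,0}=X_i$. Impose three kinds of scalar equations modulo $\ell$.

- (R1) Every line of every array satisfies the parity checks of $\mathcal C$.
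- (R2) Entry by entry, $X_{i,B,j}$ is obtained from $X_{i,B,j-1}$ by applying $EB_jD$ along axis $j$.
- (R3) Entry by entry, $\sum_{i,B}c_{i,B}X_{i,B,d}=\lambda E^{\otimes d}U$ for each equation (4).

**An integer matrix.** Introduce $P$ marked variables $\lambda_x$, $x\in[h]^d$, shared by all the primes. Replace each occurrence of $\lambda$ by one of them, spreading the occurrences evenly. Define $A_0$ to have the following rows.

- For each equation $\sum_jc_jv_j\equiv0\pmod\ell$ above, with $0\le c_j<\ell$, the row $\sum_jc_jv_j-\ell u$, where $u$ is a new variable.
- For each pair $x,x'$ differing in one coordinate, the row $\lambda_x-\lambda_{x'}$.
- For each message position of each $X_i$, the row consisting of that variable alone.

There are at most $\mathrm{small}\cdot P$ columns. Every row and column has small $\ell_1$ norm.

If the formula is satisfiable, set all $\lambda_x=1$ and encode the solutions of Lemma C.1, using representatives in $\{0,\dots,\ell-1\}$. With the appropriate quotients $u$, this gives an integer vector $v^*$ with small entries. Only rows of the third kind are violated, and $\|A_0v^*\|_1$ is small.

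**Rigidity.** Suppose the formula is unsatisfiable. Let $v$ be an integer vector with marked entries in $[-2P,2P]$, and let $\nu=\|A_0v\|_0$. We claim that
$$\#\{x:\lambda_x\ne0\}\le\mathrm{small}\cdot\nu. \tag{5}$$

Join two independent uniform points of $[h]^d$ by changing one coordinate at a time. A union bound along this path shows that their marked values differ with probability at most $2\nu/(hP)$. So some integer $\lambda$ equals all but at most $\nu$ of the $\lambda_x$. If $\lambda=0$, this proves (5).

Otherwise, choose $\ell\in\mathcal P$ that does not divide $\lambda$. This is possible because $|\lambda|\le2P$. Suppose that $\nu\le P/h^c$ for a sufficiently large absolute constant $c$; we derive a contradiction.

Set every $\lambda_x$ to $\lambda$ and reduce modulo $\ell$. At most $\mathrm{small}\cdot\nu$ of the equations (R1)–(R3) for this prime fail. For each array, the right side in Lemma C.2 is at most $\mathrm{small}\cdot\nu/R^d$, which is below $\tau$. We can therefore change $\mathrm{small}\cdot\nu$ entries in total to put every array in $\mathcal C^{\otimes d}$. Afterward, still at most $\mathrm{small}\cdot\nu$ equations fail.

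In each array identity of (R2) and (R3), the difference of the two sides now lies in $\mathcal C^{\otimes d}$. It has fewer than $\Delta^dR^d$ nonzero entries, so it is zero. The message parts of the $X_i$ thus solve the system of Lemma C.1 with $\lambda\not\equiv0$. By the rows of the third kind, they have at most $\mathrm{small}\cdot\nu$ nonzero entries. This contradicts Lemma C.1. Hence $\nu>P/h^c$, and (5) follows.

**Unit entries.** Let $H$ be a small integer bounding the entries of $v^*$. Substitute twice a new marked variable for each marked variable. Substitute a sum of $2H$ new variables for every other variable. Then $2v^*$ is represented by a $\pm1$ vector that equals $1$ on the marked columns. Inequality (5) still holds for integer vectors with entries in $[-P,P]$.

Next, let $H'$ be a small integer bounding the coefficients. Make $H'$ copies of each variable, and add rows equating each copy to the first. Replace each coefficient $c$ by $\operatorname{sign}(c)$ on $|c|$ of the copies. Mark only first copies of marked variables. The matrix now has entries in $\{0,\pm1\}$. Resetting a deviating copy to the value of the first affects a small number of rows, so (5) persists.

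All rows and columns still have small support. Greedy coloring divides the rows into a small number $q$ of classes with disjoint supports. Add empty classes so that $q-2$ bounds the $\ell_1$ violation of the $\pm1$ vector above, which is then a witness.

The left side of (2) is at least $\nu$, so (5) gives rigidity with $\kappa=1/\mathrm{small}$. Choosing $d$ large in terms of $\gamma$ completes the proof. ∎

## D A Rigid Test System from Clique

Identify each of the $J$ parts with $[N]$, where $N\ge11$. Put
$$\eta=\frac1{32J^2},\qquad S=\frac{2J}\eta,\qquad M=\big\lceil2^{1/\eta}P^2N^{1/J}\big\rceil.$$

**Hash functions.** Draw independent uniformly random functions $h_1,\dots,h_S:[N]\to[M]$. With probability at least $0.9$,
$$\frac1S\sum_{s=1}^S|h_s(X)|\ge(1-\eta)|X|\qquad\text{for all }X\subseteq[N]\text{ with }|X|\le P^2. \tag{6}$$
To see this, fix $X$ of size $t$ and reveal its $St$ hash values in order. Each repeats an earlier value of the same function with conditional probability at most $P^2/M$. The probability of at least $\eta St=2Jt$ repeats is at most $2^{St}(P^2/M)^{2Jt}\le N^{-2t}$. Summing over all $X$ gives at most $1/(N-1)$.

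**The base system.** A *view* is a tuple $\xi\in([S]\cup\{*\})^J$ with at most two stars. A *label* of this view is a tuple $b$ with $b_i\in[N]$ at the stars and $b_i\in[M]$ elsewhere. If there are two stars, their vertices must be adjacent. Take a variable $T_\xi(b)$ for every view and label, and one further variable $\lambda$.

A *step* $\xi\to\xi'$ replaces a star in position $i$ by some $s\in[S]$. It maps labels by applying $h_s$ in position $i$. The matrix $A_0$ has the rows
$$T_{\xi'}(b')-\sum_{b\mapsto b'}T_\xi(b)\quad\text{for every step and every label $b'$ of }\xi',$$
$$\lambda-\sum_bT_\xi(b)\quad\text{for every view $\xi$ without stars}.$$
Rows of the same step have disjoint supports. Each view has at most $N^2M^J\le f(J,P)N^3$ labels.

Let $k_0$ be one more than the number of views. A clique gives a $0/1$ vector in the kernel of $A_0$ with $k_0$ ones: set $\lambda=1$, and select the clique's label in each view.

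**Lemma D.1.** *Assume (6), and suppose there is no clique meeting every part. Fix $a\ge1$ and put $\rho(t)=\min\{|t|,a\}$. Every vector $v$ with at most $P^2$ nonzero entries satisfies*
$$\rho(\lambda)\le11V,\qquad\text{where }V=\sum_r\rho((A_0v)_r).$$

*Proof.* The function $\rho$ is even and subadditive. Call $\rho(T_\xi(b))$ the *weight* of $b$, and let $\|T_\xi\|$ be the total weight of the view.

In a step, the *leader* of a target label is a preimage of greatest weight, with ties broken arbitrarily. Its *defect* is $\rho$ of its row's value, plus the total weight of its other preimages. The weights of a label and its leader differ by at most this defect, where a missing leader has weight zero.

Fix a view $\sigma\in[S]^J$. Write $T_\emptyset$, $T_i$ and $T_{ij}$ for the tables obtained by starring the indicated positions. There are $J^2$ steps between these tables. For $b\in[M]^J$, let $D(b)$ be the total defect, over these steps, of the target labels that hash to $b$ under $\sigma$. We claim that
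$$\rho(T_\emptyset(b))\le4D(b). \tag{7}$$

Suppose not. For each $i$, the leader of $b$ in $T_i$ has weight above $3D(b)$; let $u_i$ be its vertex. For $j\ne i$, its own leader in $T_{ij}$ has weight above $2D(b)$ and specifies an edge $u_iu'$.

This label is too heavy to be a non-leader in the step $T_{ij}\to T_j$. Its image in $T_j$ therefore has weight above $D(b)$, and hashes to $b$. That image must in turn be the leader of $b$ in $T_j$, so $u'=u_j$. Thus $u_1,\dots,u_J$ form a clique, a contradiction. This proves (7).

Now choose $\sigma$ uniformly. For a step $T\to T'$ that hashes position $i$, let $\operatorname{res}$ be the total weight of non-leaders. The table $T$ does not depend on $\sigma_i$. Fix the other entries of $\sigma$ and the other coordinates of a label, and let $X_t$ be the set of vertices in position $i$ whose labels have weight above $t$. These labels have total weight $\int_0^\infty|X_t|\,dt$. The leaders among them have total weight $\int_0^\infty|h_{\sigma_i}(X_t)|\,dt$. So (6) gives
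$$\mathbb E\operatorname{res}\le\eta\,\mathbb E\|T\|.$$

We also have $\|T\|\le\|T'\|+V+2\operatorname{res}$, and hence $\mathbb E\|T\|\le2\mathbb E\|T'\|+2V$. Put $\mu=\mathbb E\|T_\emptyset\|$. Every source table then has expected weight at most $4\mu+6V$. Summing (7) over $b$ and averaging gives
$$\mu\le4V+4J^2\eta(4\mu+6V)=\frac\mu2+\frac{19V}4.$$
Finally, the rows involving $\lambda$ give $\rho(\lambda)\le\mu+V\le11V$. ∎

*Proof of Proposition 3.6.* Take $P$ copies of the base system, and mark the $P$ copies of $\lambda$. For each base variable, add rows equating its consecutive copies. Also add a row consisting of its first copy alone.

The copies can share row classes, and the added rows need three more classes. The number of classes thus depends only on $J$. Pad it so that $q\ge k_0+2$. A clique, used in every copy, gives a $0/1$ witness with $k_0P$ ones and $\|Av\|_1=k_0$.

Suppose there is no clique and (6) holds. If every copy of an integer vector $v$ has at most $P^2$ nonzero entries, summing Lemma D.1 over the copies gives (2) with $\kappa(a)=a/11$.

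Otherwise, more than $P^2$ base variables are nonzero in some copy. Each of them violates one of its own added rows. The left side of (2) then exceeds $P^2\ge aP$, so (2) holds again. ∎

## E Discussion of Limitations

The lower bounds are worst-case and asymptotic. They do not conflict with the good performance of FasterRisk on real datasets with about ten selected features. The reductions are randomized, and they leave factors of $p^\delta$ and $\omega(k)$. The bounds are tight as functions of $p$ alone and of $k$ alone; we do not determine their joint behavior in intermediate ranges such as $k<p<k^2$. We do not claim that the dependence on $\epsilon$ and $B$ in Theorem 3.1(a) is optimal.
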